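# State Comparisons for Lifelong Reinforcement Learning: Realizability Suffices in Finite Episodic MDPs When the Value Class Is Closed Under Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction that clusters states of equal optimal value makes reinforcement learning efficient, whatever the dynamics. Knowing that $Q^*$ lies in some other small function class generally does not. We identify a property of clustering that accounts for its success: its value functions are closed under pointwise maxima. If the $Q^*$ of a finite episodic MDP with horizon $H$ and returns in $[0,1]$ lies in a known finite class $\mathcal F$ with this property, then $\tilde O(H^3\log^2|\mathcal F|/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy. No completeness, coverage, rank or gap condition is needed. The algorithm enumerates the class.

We then replace clusters by an arbitrary directed graph of comparisons between the optimal action values of states. The graph need be neither symmetric nor transitive. If the comparisons hold up to error $\zeta$, a polynomial-time algorithm finds an $(\varepsilon+14H\zeta)$-optimal policy. Its sample complexity is polynomial in the graph's independence number, the number of actions, $H$, $1/\varepsilon$ and the logarithm of the number of states. For every transitive graph we prove a lower bound linear in the independence number. The graph can be acquired from polynomially many solved tasks, and its independence number can be one when every accurate clustering needs polynomially many cells in the number of states.

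## 1. Introduction

An agent that meets many related tasks can learn something about their optimal values and use it to explore the next task faster. Abel et al. (2018a) express such knowledge as a predicate on pairs of states, and use the predicate to form clusters. They meet two obstacles. The smallest clustering is NP-hard to find, and their bound for its transitive substitute loses a factor exponential in the number of actions. In addition, R-Max can lose its learning guarantee when it is run on the clusters. They ask for abstractions that preserve such guarantees.

Dong et al. (2019) later proved that optimistic Q-learning is efficient on clusters of nearly equal $Q^*$. This is unusual. An agent told only that $Q^*$ belongs to a given finite class, or a given linear class, may need exponentially many episodes (Krishnamurthy et al., 2016; Weisz et al., 2021). We ask what separates clustering from these cases, and whether a predicate on state pairs has to be turned into clusters at all.

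Our answer rests on two objects:

1. **Max-closed value classes**: sets of candidate value functions that contain the pointwise maximum of any two members.
2. **Comparison graphs**: directed graphs in which an edge says that one state is no better than another, up to a small error.

Section 3.1 shows that, for max-closed classes, realizability alone suffices for sample-efficient learning in finite episodic MDPs. The cost is polynomially related to the fat-shattering dimension, which also governs supervised learning, up to a change of scale and logarithmic factors in the number of states. If a policy class containing an optimal policy is given, only the class for $V^*$ has to be max-closed.

Section 3.2 gives a polynomial-time algorithm for comparison graphs, with a cost governed by the independence number. As a special case, an episodic MDP whose $Q^*$ is monotone in a known total order on $S$ states can be learned with only polylogarithmic dependence on $S$. To our knowledge, this was not known for stochastic dynamics.

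## 2. Background

A task is an MDP with a finite set $\mathcal S$ of $S$ states, $A\ge2$ actions, horizon $H$ and a fixed start distribution. Rewards are nonnegative, may be random, and sum to at most one along every trajectory from every step and state. We write $x=(h,s,a)$ for a step, state and action, so that $Q^*(x)\in[0,1]$. The expected return of a policy is $J(\pi)$, and its maximum is $J^*$. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$. We allow mixtures that draw one policy at the start of an episode.

Throughout, $\varepsilon,\delta\in(0,1)$. The notation $\tilde O$ hides factors logarithmic in $1/\delta$ and in the quantities displayed.

**Definition 1** (Lifelong RL). *The agent faces tasks drawn independently from an unknown distribution $D$. The tasks share their states, actions and horizon. Their rewards, transitions and start distributions may differ.*

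Most guarantees for a general value class add a condition to realizability. Examples are deterministic dynamics (Wen & Van Roy, 2017), low Bellman rank or bilinear structure (N. Jiang et al., 2017; Du et al., 2021), and Bellman completeness together with low Bellman eluder dimension or coverability (Jin et al., 2021; Xie et al., 2023). We assume none of these.

### 2.1. State Abstraction and State Comparison

An approximate $Q^*$ abstraction with error $\zeta$ may cluster two states only if their optimal action values differ by at most $\zeta$ (L. Li et al., 2006; Abel et al., 2016). We keep one side of this predicate.

**Definition 2** (Comparison Graph). *A directed graph $G$ on $\mathcal S$ is $\zeta$-valid for a task if every edge $s\to s'$ satisfies*

$$Q^*(h,s,a)\le Q^*(h,s',a)+\zeta\quad\text{for all }h,a.\tag{1}$$

*Its independence number $\alpha(G)$ is the largest size of a set of states with no edge, in either direction, between distinct members.*

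An abstraction with $K$ cells gives a disjoint union of $K$ cliques, for which $\alpha=K$. Other symmetric graphs add little. Assigning each state to a neighbor in a maximal independent set yields at most $\alpha$ cells with error $2\zeta$, and the result of Dong et al. (2019) then applies. Lipschitz assumptions on $Q^*$ likewise lead to partitions (Sinclair et al., 2019), and Starre et al. (2023) treat clusters with similar dynamics.

The difficulty lies in one-way edges. D. Jiang & Powell (2015) exploit monotone value functions and prove asymptotic convergence. Independence numbers govern bandits with feedback graphs (Alon et al., 2017). For MDPs with feedback graphs, Dann et al. (2020) obtain bounds in terms of the largest acyclic subgraph, which for a total order is the whole graph. Edges in those models supply extra observations, whereas ours supply only inequalities.

The functions satisfying a system of inequalities like (1) have the following property.

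**Definition 3** (Max-Closed Class). *A set $\mathcal F$ of functions is max-closed if $f,g\in\mathcal F$ implies $\max(f,g)\in\mathcal F$.*

Pointwise maxima have been used to transfer values between tasks (Abel et al., 2018b) and to approximate values in deterministic control (Akian et al., 2008).

A class $\kappa$-shatters points $s_1,\dots,s_d$ if there are levels $t_i$ such that, for every $\sigma\in\{0,1\}^d$, some member $f_\sigma$ satisfies $f_\sigma(s_i)\ge t_i+\kappa$ when $\sigma_i=1$ and $f_\sigma(s_i)\le t_i-\kappa$ when $\sigma_i=0$. The largest such $d$ is the fat-shattering dimension $\mathrm{fat}_\kappa$.

| Functions from $\mathcal S$ to $[0,1]$ | Upper bound on $\mathrm{fat}_\kappa$ |
|---|---|
| Constant on each of $K$ given cells | $K$ |
| Nondecreasing along the edges of $G$ | $\alpha(G)\lceil1/\kappa\rceil$ |
| Convex, with $\mathcal S\subset\mathbb R$ | $2\lceil1/\kappa\rceil$ |

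*Table 1: Some max-closed classes. The bounds are verified in Section 4.*

Our analysis uses a quantity that makes sense for any class.

**Definition 4** (Breadth). *For $\eta\ge0$, the breadth $b_\eta(\mathcal G)$ is the largest $b$ for which there are $g_1,\dots,g_b\in\mathcal G$ and points $x_1,\dots,x_b$, all at one step, such that*

$$g_i(x_i)>g_j(x_i)+\eta\quad\text{whenever }i\ne j.\tag{2}$$

The name comes from lattice theory, and the quantity is a one-sided relative of the star number (Hanneke & Yang, 2015). Its connection with shattering below parallels a known fact about intersection-closed classes (Helmbold et al., 1990).

## 3. Theory

We treat value classes first and then specialize to graphs. Proofs are in the Appendix.

### 3.1. Max-Closed Value Classes

**Theorem 3.1** (Learning from Breadth). *Let $\mathcal G$ be a known set of at most $n$ functions of $(h,s,a)$ with values in $[0,1]$, where $n\ge2$, and let $b\ge b_\eta(\mathcal G)$. Suppose that some unknown $g^*_1,\dots,g^*_k\in\mathcal G$ satisfy*

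$$\big\|Q^*-\max_i g^*_i\big\|_\infty\le\zeta .$$

*Given $b,k,\eta,\zeta$, the algorithm below uses*

$$\tilde O\!\left(k^2\,b\,H^3\log n\,/\,\varepsilon^2\right)$$

*episodes and, with probability at least $1-\delta$, returns a policy that is $\big(\varepsilon+(H+1)(2\zeta+\eta)\big)$-optimal. Its running time is polynomial in $n,S,A,H$ and the number of episodes.*

We call the $g_i^*$ *generators*. The parameters are

$$\xi=\frac{\varepsilon}{4H},\qquad \beta=2\zeta+\eta+\xi,\qquad \tau=\frac1{4kbH},\qquad R=\lceil6k\ln n\rceil,$$

$$\iota=\ln\frac{R(kH+2)}\delta,\qquad C=\frac{\iota}{2\xi},\qquad m=\left\lceil\frac{4H(C+1)}{\tau\varepsilon}\right\rceil .$$

**Algorithm.** Give each $g\in\mathcal G$ weight one, and perform $R$ rounds as follows.

1. **Reset.** Let $p$ be the weights normalized to sum to one. For each step $h$, set the live set $\mathcal L_h=\mathcal G$ and all scores $z_h(g)=0$.

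2. **Learn.** Repeat the following for $m$ episodes.
   - For each $x$ at step $h$, let $U(x)$ be the largest $v\in[0,1]$ with $p\{g\in\mathcal L_h:g(x)\ge v\}\ge\tau$. If there is no such $v$, let $U(x)=0$.
   - Act greedily with respect to $U$, and observe $x_1,r_1,\dots,x_H,r_H$. Put $Y_h=r_h+U(x_{h+1})$ and $\Delta_h=U(x_h)-Y_h$, with $U(x_{H+1})=0$.
   - Let $\mathcal T_h=\{g\in\mathcal L_h:g(x_h)\ge U(x_h)\}$. Define the charge $c_h(g)=\tau/p(\mathcal T_h)$ if $U(x_h)>0$ and $g\in\mathcal T_h$, and $c_h(g)=0$ otherwise. Charges lie in $[0,1]$.
   - Add $c_h(g)(\Delta_h-\beta)$ to $z_h(g)$. Remove $g$ from $\mathcal L_h$ if $z_h(g)>C$.

3. **Reweight.** Compute $U$ from the final live sets. Call $g$ *exposed* if, for some $h$, it belongs to $\mathcal L_h$ and $g(x)>U(x)+\eta$ at some point $x$ of step $h$. Double the weight of each exposed function.

Return the uniform mixture of the $m$ policies played in the round with the highest total reward.

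The agent is deliberately less than fully optimistic. It pursues a value only when a $\tau$ fraction of the weight supports it, so every disappointment is charged to a substantial part of the class. The price is that $U$ can fall below $Q^*$, after which generators can be wrongly removed at earlier steps.

The agent cannot tell when this has happened. However, at the *last* step where $U$ is too low, a generator is still live and is therefore exposed. Small breadth ensures that all exposed functions together have little weight. Doubling them all makes some generator's weight grow faster than the total, and this can continue for only $O(k\log n)$ rounds.

The doubling argument is Clarkson's (1995) and is related to Winnow (Littlestone, 1988). Quantile indices appear in Bayes-UCB (Kaufmann et al., 2012), and undetectable pessimistic errors are the subject of apple tasting (Helmbold et al., 2000). What is new here is the bound on the exposed weight and its combination with the last-step argument. Together they stop errors from compounding over the horizon.

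**Corollary 3.1.1** (Realizability Suffices). *If $Q^*$ belongs to a known finite max-closed class $\mathcal F$ of $[0,1]$-valued functions, then $\tilde O(H^3\log^2|\mathcal F|/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

Neither $S$ nor $A$ appears in this bound. Structure is often easier to establish for state values than for action values, and the next result covers that case.

**Theorem 3.2** (State Values). *In Theorem 3.1, let $\mathcal G$ consist of functions of $(h,s)$, and replace $Q^*$ by $V^*$. Suppose also that a known finite set $\Pi$ of deterministic policies contains one that is optimal at every step and state. Then the same accuracy and confidence are attained with*

$$\tilde O\!\left(k^2\,b\,A\,H^4\log n\,\log(n|\Pi|)\,/\,\varepsilon^3\right)$$

*episodes. If $V^*\in\mathcal G$ and $\mathcal G$ is max-closed, one may take $k=1$, $\zeta=\eta=0$ and $b=\log_2(n+1)$.*

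For max-closed classes, the parameter that governs supervised learning also bounds the cost of exploration from both sides.

**Theorem 3.3** (Characterization). *Let $\mathcal F\subseteq[0,1]^{\mathcal S}$ be nonempty, max-closed and possibly infinite. Let $N(\varepsilon)$ be the least number of episodes with which an agent can find an $\varepsilon$-optimal policy, with probability at least $1/2$, in every task satisfying $Q^*(h,\cdot,a)\in\mathcal F$ for all $h,a$. With $d=1+\mathrm{fat}_{\varepsilon/(96H)}(\mathcal F)$,*

$$0.45\,\mathrm{fat}_{8\varepsilon}(\mathcal F)-1\ \le\ N(\varepsilon)\ \le\ \tilde O\!\left(d^2A^2H^4\log^2(2S)\,/\,\varepsilon^2\right).$$

### 3.2. Comparison Graphs

The class defined by a graph is too large to enumerate. Its members are, however, close to maxima of a few simple functions, which lets us apply Theorem 3.1 with a small $\mathcal G$.

**Theorem 3.4** (Efficient Learning from Comparisons). *Suppose the agent is given $\zeta$, a $\zeta$-valid directed graph $G$, and an integer $\alpha$ with $\alpha(G)\le\alpha\le S$. With probability at least $1-\delta$, it can find an $(\varepsilon+14H\zeta)$-optimal policy using*

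$$\tilde O\!\left(\alpha^3A^3H^8\log(2S)\,/\,\varepsilon^5\right)$$

*episodes and time polynomial in $S,A,H,1/\varepsilon$ and $\log(1/\delta)$.*

*Conversely, let $G$ be any transitive graph. An agent that finds a $1/16$-optimal policy with probability at least $1/2$ in every task for which $G$ is $0$-valid needs at least $0.45\,\alpha(G)-1$ episodes.*

When $\zeta=0$, any graph may be replaced by its transitive closure. The independence number of that closure therefore determines the sample complexity, up to a polynomial in itself, $A$, $H$, $1/\varepsilon$ and $\log S$.

The agent does not have to compute $\alpha(G)$. Given a budget of episodes, it can use the largest $\alpha\le S$ that the budget allows. The guarantee holds whenever this value is at least $\alpha(G)$.

Like Abel et al. (2018a), we acquire the predicate from sampled and solved tasks. Fix $\zeta$, and let $G_D$ contain the edges that satisfy (1) almost surely under $D$.

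**Corollary 3.4.1** (Lifelong Learning). *Given the exact $Q^*$ of $M$ independent tasks from $D$, let $\hat G$ contain the edges that satisfy (1) in all of them. Run the algorithm of Theorem 3.4 on a fresh task with $\hat G$ and any $\alpha$ between $\alpha(G_D)$ and $S$. Its guarantee holds with probability at least $1-\delta-S^2/(M+1)$. Moreover, $\alpha(G_D)$ is at most the number of cells in any $Q^*$ abstraction that has error $\zeta$ almost surely under $D$.*

The last inequality can be very loose, even if the abstraction is only required to preserve value on average. Let $\mathrm{Ent}$ denote binary entropy in bits.

**Theorem 3.5** (Comparisons Versus Clusters). *For every $S=2^B\ge2$, there is a distribution $D$ over one-step, two-action tasks with $\alpha(G_D)=1$ at $\zeta=0$ and the following property. Suppose an abstraction with $K$ cells is fixed across tasks, and each task's best abstract policy has loss at most $\varepsilon\le1/4$ on average over $D$. Then $K\ge S^{1-\mathrm{Ent}(2\varepsilon)}$.*

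## 4. Examples

**Ordered resources.** Let a state consist of one of $K$ modes and a resource level, such as battery charge. Suppose that, within each mode, more of the resource never lowers an optimal action value. The comparison graph consists of $K$ chains, so $\alpha=K$. The sample bound of Theorem 3.4 is then polylogarithmic in the number of levels. Values may jump at levels that differ from task to task, and no smoothness is needed.

**The bounds in Table 1.** A shattered set contains at most one state from each cell, which gives the first row. For the others, divide the shattering levels into $\lceil1/\kappa\rceil$ windows of width at most $\kappa$. Within one window, a nondecreasing function cannot label the tail of an edge high and its head low. A convex function cannot label three ordered points low, high, low. Each window thus contains at most $\alpha(G)$ or two points, respectively.

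**Full optimism can be slow.** Let $H$ binary actions spell a number $y$, and pay one exactly when $y\ge\theta$, for $\theta\in\{0,\dots,2^H-1\}$. The corresponding $Q^*$ functions decrease pointwise in $\theta$, so they form a max-closed class. Take $\theta=2^H-1$. An agent that follows the largest uncontradicted function, breaking ties toward zero, plays $y=0,1,2,\dots$ and fails $2^H-1$ times. This reflects the large eluder dimension of thresholds (G. Li et al., 2022). Corollary 3.1.1 gives a bound polynomial in $H$.

**Minima do not suffice.** Now pay one exactly when $y=\theta$. Each $Q^*$ is the indicator of a path in the binary tree. Closing this class under minima adds only indicators of path prefixes, so its size stays below $2^{H+1}$. Yet finding the reward takes $\Omega(2^H)$ episodes.

## 5. Conclusion

In finite episodic MDPs, closure under maxima is enough to turn a realizable value class into a sample-efficient learner. Clustering is one source of this property. One-way comparisons are another, and they can be used in polynomial time without being made transitive or converted into a partition.

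Our guarantees concern policy identification with resets, and do not give mistake bounds along a single trajectory. The exponents in the upper and lower bounds do not match, and we do not know whether the dependence on $\log S$ can be removed. The lifelong result also assumes exactly solved training tasks.

## Appendix

### Proof of Theorem 3.1

The following three lemmas concern a single round. A superscript $t$ denotes an episode of that round.

**Lemma A.1.** *The exposed functions have total $p$-weight at most $2\tau bH=1/(2k)$.*

*Proof.* Fix $h$, and let $E\subseteq\mathcal L_h$ be the functions exposed at step $h$. For each $g\in E$, choose $x_g$ at that step with $g(x_g)>U(x_g)+\eta$, and put

$$I(g)=\{g'\in E:g'(x_g)>U(x_g)\}.$$

This set contains $g$. Its weight is less than $\tau$, since otherwise $\min_{g'\in I(g)}g'(x_g)$ would be a larger admissible value in the definition of $U(x_g)$.

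Let $\Gamma(g)=I(g)\cup\{g'\in E:g\in I(g')\}$. For any nonempty $E'\subseteq E$, exchanging the order of summation for the second part of $\Gamma$ gives

$$\sum_{g\in E'}p(g)\,p(\Gamma(g)\cap E')\le2\sum_{g\in E'}p(g)\,p(I(g))<2\tau\,p(E').$$

Hence some $g\in E'$ has $p(\Gamma(g)\cap E')<2\tau$.

Start with $E'=E$. Repeatedly select such a $g$ and delete $\Gamma(g)$ from $E'$, until nothing remains. Any two distinct selected functions $g,g'$ satisfy $g'\notin I(g)$, so

$$g'(x_g)\le U(x_g)<g(x_g)-\eta .$$

By Definition 4, at most $b$ functions are selected. Each deletion removes weight less than $2\tau$, so $p(E)\le2\tau b$. Summing over $h$ proves the lemma. ∎

**Lemma A.2.** *Every round satisfies*

$$\frac1m\sum_{t=1}^m\Big(U^t(x_1^t)-\sum_{h=1}^Hr_h^t\Big)\le H\beta+\frac\varepsilon4 .$$

*Proof.* A score increases by at most one per episode and stops changing once it exceeds $C$. All scores are therefore at most $C+1$.

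When $U^t(x_h^t)>0$, the charges satisfy $\sum_gp(g)c_h^t(g)=\tau$. Otherwise all charges vanish and $\Delta_h^t-\beta\le0$. The final scores thus satisfy

$$\tau\sum_t(\Delta_h^t-\beta)\le\sum_gp(g)z_h(g)\le C+1 .$$

Sum over $h$, and use $\sum_h\Delta_h^t=U^t(x_1^t)-\sum_hr_h^t$ and the definition of $m$. ∎

Let $\bar Y_h^t$ be the mean of $Y_h^t$ conditional on the history through $x_h^t$. Let $\mathcal E$ be the event that, in every round, for every generator $g$, step $h$ and $T\le m$,

$$\sum_{t\le T}c_h^t(g)\big(\bar Y_h^t-Y_h^t-\xi\big)\le C.\tag{3}$$

The charge $c=c_h^t(g)\in[0,1]$ is determined by that history, and $Y_h^t\in[0,2]$. Hoeffding's lemma gives, conditionally,

$$\mathbb E\exp\!\big(2\xi c(\bar Y_h^t-Y_h^t-\xi)\big)\le\exp(2\xi^2c^2-2\xi^2c)\le1 .$$

By the maximal inequality for nonnegative supermartingales, (3) fails for a given round, generator and step with probability at most $e^{-2\xi C}=e^{-\iota}$. Therefore $\Pr(\mathcal E^c)\le RkHe^{-\iota}$.

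Call step $h$ *sound* in a round if the final $U$ satisfies $U(x)\ge Q^*(x)-\zeta-\eta$ at every point of that step. Step $H+1$, where all values are zero, is always sound. Live sets only shrink within a round, so $U$ only decreases. A sound step therefore satisfies the inequality throughout the round.

**Lemma A.3.** *On $\mathcal E$, any round with an unsound step exposes a generator.*

*Proof.* Let $h$ be the last unsound step. Step $h+1$ is sound and the agent acts greedily, so the Bellman equation gives

$$\bar Y_h^t\ge Q^*(x_h^t)-\zeta-\eta\quad\text{for all }t.\tag{4}$$

If a generator $g$ has positive charge, then $U^t(x_h^t)\le g(x_h^t)\le Q^*(x_h^t)+\zeta$. Together with (4), this yields

$$\Delta_h^t-\beta\le\bar Y_h^t-Y_h^t-\xi .$$

By (3), $z_h(g)$ never exceeds $C$. Every generator thus remains in $\mathcal L_h$.

Since step $h$ is unsound, some point $x$ at that step satisfies

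$$U(x)<Q^*(x)-\zeta-\eta\le\max_ig^*_i(x)-\eta .$$

A generator attaining this maximum is exposed. ∎

**Some round is sound at every step.** Suppose that $\mathcal E$ holds and that every round has an unsound step. By Lemma A.3, some generator is doubled at least $R/k$ times. By Lemma A.1, the total weight grows by a factor of at most $1+1/(2k)$ per round. Hence

$$2^{R/k}\le n\,e^{R/(2k)} .$$

This implies $R\le k\ln n/(\ln2-\tfrac12)<6k\ln n$, a contradiction.

**The returned policy is good.** We have $m\ge8\iota/\varepsilon^2$. By the Azuma–Hoeffding inequality, each of the following fails in a given round with probability at most $e^{-m\varepsilon^2/8}\le e^{-\iota}$:

$$\frac1m\sum_tV^*(1,s_1^t)\ge J^*-\frac\varepsilon4,\qquad \frac1m\sum_tJ(\pi^t)\ge\frac1m\sum_{t,h}r_h^t-\frac\varepsilon4.\tag{5}$$

With probability at least $1-R(kH+2)e^{-\iota}=1-\delta$, the event $\mathcal E$ holds and (5) holds in every round.

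In a round that is sound at every step, $U^t(x_1^t)\ge V^*(1,s_1^t)-\zeta-\eta$. By Lemma A.2 and the first part of (5), its average return is at least

$$J^*-\zeta-\eta-H\beta-\varepsilon/2 .$$

The selected round has at least this average return. By the second part of (5), the returned mixture loses at most a further $\varepsilon/4$. Since $H\beta=H(2\zeta+\eta)+\varepsilon/4$, the total loss is at most $\varepsilon+(H+1)(2\zeta+\eta)$.

The number of episodes is $Rm=O(k^2bH^3\iota\ln n/\varepsilon^2)$. Each operation can be performed by scanning or sorting the table of values $g(x)$. ∎

### Proof of Corollary 3.1.1

The case $|\mathcal F|=1$ is trivial. Take $g_1,\dots,g_b\in\mathcal F$ satisfying (2) with $\eta=0$. For each nonempty $I\subseteq\{1,\dots,b\}$, the function $f_I=\max_{j\in I}g_j$ belongs to $\mathcal F$. Moreover, $f_I(x_i)\ge g_i(x_i)$ exactly when $i\in I$. These $2^b-1$ functions are distinct, so $b_0(\mathcal F)\le\log_2(|\mathcal F|+1)$. Apply Theorem 3.1 with $k=1$ and $\zeta=\eta=0$. ∎

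### Proof of Theorem 3.2

Run the same algorithm on points $x=(h,s)$, with

$$\nu=\frac\xi4,\qquad\lambda=\frac{\nu^2}{23A},\qquad C=\frac{\iota+\ln(n|\Pi|)}\lambda,$$

and with $m$ defined from this $C$ as before. Charges are now known before the action is chosen. We replace greedy action selection by the following rule. It combines importance weighting (Auer et al., 2002), time-selection functions (Blum & Mansour, 2007) and the product update of Cesa-Bianchi et al. (2007).

For each step $h$, keep numbers $w(g,\pi)$, reset to one at the start of every round. Suppress the indices $h,t$. At state $s$, let $q$ be the distribution on actions with

$$q(a)\ \propto\ \sum_{g,\pi}c(g)\,w(g,\pi)\,\mathbf 1\{\pi(h,s)=a\},$$

or the uniform distribution if all charges vanish. Draw the action $a'$ from $\rho=(1-\nu)q+\nu/A$. Put

$$\hat y(a)=\frac{Y\,\mathbf 1\{a=a'\}}{\rho(a)},\qquad Z(\pi)=\hat y(\pi(h,s))-\langle q,\hat y\rangle,$$

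and multiply $w(g,\pi)$ by $1+\lambda c(g)Z(\pi)$.

We have $|\lambda Z(\pi)|\le2\lambda A/\nu\le1/2$, so the numbers $w$ remain positive. By the definition of $q$, the update preserves their sum. Hence $w(g,\pi)\le n|\Pi|$ at all times.

Let $y(a)$ be the conditional mean of $Y$ under action $a$. Redefine $\bar Y=y(\pi^*(h,s))$, where $\pi^*\in\Pi$ is optimal. Then (4) holds with $V^*$ in place of $Q^*$ whenever step $h+1$ is sound. Lemmas A.1–A.3 and the concluding argument apply unchanged once we bound the failure probability of (3).

Fix a generator $g$, and write

$$c=c(g),\qquad u=\lambda cZ(\pi^*),\qquad v=\lambda c(\bar Y-Y).$$

All expectations below are conditional on the history through $s$. Both terms in $Z(\pi^*)$ are nonnegative, so

$$\mathbb EZ(\pi^*)^2\le\frac{4A}\nu+\frac4{(1-\nu)^2}\le\frac{8A}\nu .$$

It follows that

$$\mathbb E(v-u)=\lambda c\langle q-\rho,y\rangle\le2\nu\lambda c,\qquad\mathbb Eu^2\le\frac{8\lambda^2cA}\nu,\qquad\mathbb Ev^2\le4\lambda^2c .$$

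For $|u|\le1/2$ we have $1/(1+u)\le e^{-u+u^2}$. The variable $\omega=v-u+u^2$ satisfies $|\omega|\le1$ and $\omega^2\le2v^2+4.5u^2$. Using $e^\omega\le1+\omega+\omega^2$ and $A/\nu\ge4$,

$$\mathbb E\frac{e^v}{1+u}\le1+\lambda c\Big(2\nu+\frac{46\lambda A}\nu\Big)=1+\lambda c\xi\le e^{\lambda c\xi}.$$

Let $w^T$ denote the value of $w(g,\pi^*)$ after $T$ episodes. We have shown that

$$\frac1{w^T}\exp\Big(\lambda\sum_{t\le T}c^t(\bar Y^t-Y^t-\xi)\Big)$$

is a nonnegative supermartingale starting at one. With probability at least $1-e^{-\iota}$ it never exceeds $e^\iota$. Since $w^T\le n|\Pi|$, this gives (3).

The bound on $Rm$ follows from the new value of $C$. The final claim follows from the counting argument in Corollary 3.1.1. ∎

### Proof of Theorem 3.3

**Upper bound.** Put $\zeta=\eta=\varepsilon/(12H)$. We use the following consequence of the covering bound of Alon et al. (1997): a class in $[0,1]^{\mathcal S}$ with $1+\mathrm{fat}_{\zeta/8}\le d$ has a subset $\mathcal C$ of size $\exp(O(d\ln^2(S/\zeta)))$ that approximates every member within $\zeta$ in sup norm.

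Let $\mathcal G$ contain all $g$ with $g(h,\cdot,a)\in\mathcal C$ for every $h,a$. One of its members is within $\zeta$ of $Q^*$, and $\ln|\mathcal G|=O(HAd\ln^2(S/\zeta))$.

Suppose $f_1,\dots,f_j\in\mathcal F$ and states $s_1,\dots,s_j$ satisfy (2). The functions $\max_{i\in I\cup\{j\}}f_i$, for $I\subseteq\{1,\dots,j-1\}$, belong to $\mathcal F$. They $\eta/2$-shatter $s_1,\dots,s_{j-1}$ at the levels $f_i(s_i)-\eta/2$. Hence $j\le d$.

Grouping the points in Definition 4 by action now gives $b_\eta(\mathcal G)\le Ad$. Apply Theorem 3.1 with $k=1$ and accuracy $\varepsilon/2$. The remaining loss is $3(H+1)\zeta\le\varepsilon/2$.

**Lower bound.** Let $s_1,\dots,s_j$ be $\kappa$-shattered by functions $f_\sigma$, where $\kappa=8\varepsilon$. Define task $\sigma$ as follows. The start state is uniform on these points, the state never changes, and rewards are zero before step $H$. At step $H$, action 1 pays a Bernoulli reward with mean $f_\sigma(s)$. Every other action pays a Bernoulli reward with mean $f_{\bar\sigma}(s)$, where $\bar\sigma$ is the complement of $\sigma$. At earlier steps, $Q^*(h,\cdot,a)=\max(f_\sigma,f_{\bar\sigma})\in\mathcal F$, so the task is admissible.

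At $s_i$, action 1 is optimal at step $H$ exactly when $\sigma_i=1$, and a wrong choice loses at least $2\kappa$. An $\varepsilon$-optimal policy therefore chooses wrongly with average probability at most $1/16$. Rounding its probabilities of choosing action 1 gives a string within Hamming distance $j/8$ of $\sigma$.

Draw $\sigma$ uniformly. Condition on the agent's internal randomness and its $N$ start states, which are independent of $\sigma$. Its output is then a function of $N$ reward bits, so there are at most $2^N$ possible rounded strings. Each lies within distance $j/8$ of at most $2^{\mathrm{Ent}(1/8)j}\le2^{0.55j}$ strings. The success probability is at most $2^{N-0.45j}$, which forces $N\ge0.45j-1$. ∎

### Proof of Theorem 3.4

Put $\eta=\max\{\zeta,\varepsilon/(28H)\}$, and let $\Lambda$ be the multiples of $\eta$ in $[0,1]$. Write $\mathrm{dist}(s,s')$ for directed distance in $G$, which is infinite if there is no path. For each $h,s,a$ and $\ell\in\Lambda$, define

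$$g_{h,s,a,\ell}(h,s',a)=\max\{0,\ \ell-\eta\,\mathrm{dist}(s,s')\},$$

with value zero at all other steps and actions. Call $s$ the center of this function. Let $\mathcal G$ be the set of these at most $HSA|\Lambda|$ functions. It can be computed in polynomial time.

**Breadth.** Consider a system (2) at step $h$ with at least two members. Each member is positive at its own point, so it has step index $h$. If there are more than $\alpha A|\Lambda|$ members, then $\alpha+1$ of them share an action and a level. Their centers are distinct, so two of them are joined by an edge $s_i\to s_j$.

Then $\mathrm{dist}(s_i,\cdot)\le1+\mathrm{dist}(s_j,\cdot)$, so $g_i\ge g_j-\eta$ everywhere. This contradicts (2) at $x_j$. Thus $b_\eta(\mathcal G)\le\alpha A|\Lambda|$.

**Generators.** Chvátal & Lovász (1974) proved that every finite directed graph has an independent set from which every vertex is reachable by a path of length at most two. For each $h,a,\ell$, apply this to the subgraph induced by $\{s:Q^*(h,s,a)\ge\ell\}$. Take as generators the functions $g_{h,s,a,\ell}$ centered in the resulting independent set. There are at most $k=H\alpha A|\Lambda|$ in total, and we repeat generators if there are fewer.

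Applying (1) along shortest paths shows that every generator is at most $Q^*$. Conversely, fix $(h,s',a)$ and round its $Q^*$ value down to $\ell\in\Lambda$. Some generator with indices $h,a,\ell$ has a center from which $s'$ is at distance at most two. Its value there is at least $\ell-2\eta\ge Q^*(h,s',a)-3\eta$. The maximum of the generators is therefore within $3\eta$ of $Q^*$.

Apply Theorem 3.1 with approximation error $3\eta$ and accuracy $\varepsilon/2$. The loss is at most

$$\varepsilon/2+7(H+1)\eta\le\varepsilon+14H\zeta .$$

Substituting $b$, $k$ and $|\Lambda|=O(H/\varepsilon)$ gives the sample and time bounds.

**Converse.** Let $G$ be transitive, and let $\mathcal F$ contain the $[0,1]$-valued functions that are nondecreasing along its edges. This class is max-closed. Take a largest independent set. For any subset of it, the indicator of the states reachable from that subset, including the subset itself, belongs to $\mathcal F$. By transitivity, this indicator vanishes on the rest of the independent set. Hence $\mathrm{fat}_{1/2}(\mathcal F)\ge\alpha(G)$. Apply Theorem 3.3 with $\varepsilon=1/16$. ∎

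### Proof of Corollary 3.4.1

Almost surely $\hat G$ contains $G_D$, so $\alpha(\hat G)\le\alpha(G_D)$.

Among the $M$ training tasks and the fresh task, call a task special if it alone violates (1) for some ordered pair of states. At most $S^2$ tasks are special. The graph $\hat G$ is invalid for the fresh task only if that task is special. By exchangeability, this has probability at most $S^2/(M+1)$.

Finally, the cells of an almost surely valid abstraction are cliques of $G_D$, and an independent set meets each clique at most once. ∎

### Proof of Theorem 3.5

Identify states with $B$-bit integers. To draw a task, choose $j$ uniformly from $\{1,\dots,B\}$, and then choose a uniform prefix $u$ of length $j-1$. The start state is uniform among the states with prefix $u$. Let $\theta$ have binary expansion $u10\cdots0$. Action 1 pays $\mathbf 1\{s\ge\theta\}$, and action 0 pays $1/2$. Both payoffs are nondecreasing in $s$, so $\alpha(G_D)=1$.

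The optimal action at the start state is its $j$th bit, and an error loses $1/2$. Given $j$, the state $s$ is uniform. Let $e_j$ be the least error probability for predicting bit $j$ from the preceding bits and the abstract state $\phi(s)$. By hypothesis, $B^{-1}\sum_je_j\le2\varepsilon\le1/2$.

Write $\mathsf H$ for Shannon entropy. The chain rule, Fano's inequality and concavity give

$$B-\log_2K\le\mathsf H(s\mid\phi(s))=\sum_j\mathsf H(s_j\mid s_{<j},\phi(s))\le\sum_j\mathrm{Ent}(e_j)\le B\,\mathrm{Ent}(2\varepsilon).$$

Rearranging yields $K\ge S^{1-\mathrm{Ent}(2\varepsilon)}$. ∎
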